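\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IU}{\mathrm{IU}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Approximate Equilibrium for Independently Uniform Strategies in Blotto Games with Bounded Value Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Generalized Colonel Blotto game, two players divide possibly unequal budgets among $n$ battlefields that they may value differently. Vu, Loiseau and Silva showed that drawing independently from the General Lotto equilibrium marginals and rescaling to the budget gives an approximate equilibrium. Its error is $\tilde O(n^{-1/2})$ times the total value, provided that the battlefield values stay within fixed positive bounds. We give a short, self-contained proof of this theorem. The proof replaces concentration and weak convergence by a one-sided inequality that uses only expectations. It also gives a stronger bound: if all values are within a factor $\kappa$ of each other, a deviation gains at most $6\kappa^2/n$ of the player's total value, whatever the budgets and the tie-breaking parameter. For these strategies the order $1/n$ cannot be improved. Under the same assumption, the argument extends to Generalized Lottery Blotto games, with an added error term for the distance between the contest success function and the winner-takes-all rule.
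\end{abstract}

\section{Introduction}

The \emph{Colonel Blotto game}, which goes back to \citet{borel}, models a competition in which resources spent on one front are unavailable on the others. Two players split their budgets among $n$ battlefields, and each battlefield goes to whoever spends more on it. In the \emph{Generalized Colonel Blotto game} (GCB game), the budgets may differ, and the value of a battlefield may depend on both the battlefield and the player.

If the budgets only have to be respected on average, one obtains the General Lotto game, which has explicit equilibria \citep{kr}. \citet{vls} turned these into feasible Blotto strategies by sampling each battlefield independently and rescaling the sample. They called the result the \emph{independently uniform} (IU) strategies. Their main theorem says that, when the values are bounded away from zero and infinity, no deviation from these strategies gains more than a fraction $\tilde O(n^{-1/2})$ of the total value. Its proof needs bounds on the Lagrange multipliers of the Lotto game, a separate analysis of ties, uniform convergence of the marginals through Hoeffding's inequality, and a quantitative portmanteau lemma.

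\emph{Our first contribution is a proof of this theorem that needs none of these four ingredients.} We show that rescaling raises the distribution function of the allocation to battlefield $i$ by at most a number $\eta_i$, where $\sum_i\eta_i=2$. This takes a few lines, because each Lotto distribution function lies below an affine function, and an affine function commutes with expectation. The opposite inequality is never needed, because the budget constraint takes its place. If all values are within a factor $\kappa$ of each other, the resulting bound on the relative error is $6\kappa^2/n$, for every $n$ and all budgets. An example shows that $1/n$ is the correct order for the IU strategies.

\emph{Our second contribution is to derive the Lottery Blotto results of \citet{vls} from the same argument}, under the same assumption on the values. In the \emph{Generalized Lottery Blotto game} (GLB game), each battlefield is awarded according to a contest success function. Such functions are monotone, so a one-sided comparison of distribution functions is again enough.

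\subsection{Related Work}

Exact equilibria of the Colonel Blotto game were constructed under restrictions on the parameters by \citet{gw} and \citet{roberson}, among others. The relaxation to expected budgets was studied by \citet{myerson} and \citet{hart}, and \citet{kr} solved it for player-specific values. The marginals in Section~\ref{sec:prelim} are theirs, as is the Lagrangian bound on deviations that we use in Step~1 of the main proof.

The closest work is \citet{vls}, to which the IU strategies and the approximation theorems reproved here are due; see also the thesis of \citet{vu}. A similar construction for the discrete game appears in \citet{vls18}, and \citet{vl} apply the rescaling to games with favoritism. We know of no earlier proof of the theorem by a different method, and of no earlier $O(1/n)$ bound for the IU strategies.

Another line of work keeps the Lotto marginals exactly and correlates the battlefields. \citet{prg} determine when this is compatible with the budgets, in which case it gives an exact equilibrium. We follow their way of writing the marginals with minima. \citet{bg} give an exact sampler under that condition, and an approximation scheme for all games with common values. Their Lemma~2.1 bounds changes in regret by two-sided distances between marginal distribution functions. Their reduction of the number of battlefields uses a different construction whose error, like ours, is controlled by the largest value involved. Both papers concern strategies other than the IU strategies, and we do not use their results.

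\subsection{Roadmap and Notation}

Section~\ref{sec:games} defines the games and Section~\ref{sec:prelim} the Lotto marginals. Sections~\ref{sec:gcb} and~\ref{sec:glb} state the results for the GCB and GLB games, and Section~\ref{sec:concl} concludes. Proofs are in the appendices. The main theorem is proved in Appendices~\ref{app:prelim}, \ref{app:lemma} and~\ref{app:main}, without appeal to any result from the literature on Blotto games.

Vectors are in bold, $P\in\{A,B\}$ denotes a player, and unrestricted sums and maxima run over $[n]=\{1,\dots,n\}$. The symbol $\tilde O$ hides logarithmic factors.

\section{Games Formulation}\label{sec:games}

\subsection{The Generalized Colonel Blotto Game}

Players A and B have budgets $0<X_A\le X_B$. A pure strategy of player $P$ is a vector $\bx^P\in\mathbb{R}^n_{\ge0}$ with $\sum_i x_i^P\le X_P$, and battlefield $i$ is worth $w_i^P>0$ to her. Given a tie-breaking parameter $\alpha\in[0,1]$, let $\beta_A(x,y)$ equal $1$, $\alpha$ or $0$ according as $x>y$, $x=y$ or $x<y$, and let $\beta_B=1-\beta_A$. The payoffs in the GCB game are
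\begin{equation}\label{eq:payoff}
\Pi_P(\bx^A,\bx^B)=\sum_i w_i^P\,\beta_P(x_i^A,x_i^B).
\end{equation}
They extend to independent mixed strategies by taking expectations. A profile is an \emph{$\eps$-equilibrium} if no player can gain more than $\eps$ by deviating alone. It suffices to check pure deviations.

Write $W_P=\sum_i w_i^P$, $W=\max\{W_A,W_B\}$ and $v_i^P=w_i^P/W_P$. As in \citet{vls}, we assume that
\begin{equation}\tag{A0}\label{A0}
0<\underline w\le w_i^P\le\overline w\qquad\text{for all } i\in[n],\ P\in\{A,B\}.
\end{equation}
Our bounds depend on $\underline w$ and $\overline w$ through the ratio $\kappa=\overline w/\underline w$. The game is \emph{constant-sum} if $w_i^A=w_i^B$ for all $i$.

\subsection{Contest Success Functions and the Generalized Lottery Blotto Game}

A pair of \emph{contest success functions} (CSFs) is a pair $\zeta=(\zeta_A,\zeta_B)$ of functions $\mathbb{R}^2_{\ge0}\to[0,1]$ such that $\zeta_A+\zeta_B=1$ and $\zeta_A(x,y)$ is non-decreasing in $x$ and non-increasing in $y$. We take them to be measurable, so that expected payoffs are defined; continuity is not required. The GLB game has the payoffs $\Pi^\zeta_P$ obtained by replacing $\beta_P$ with $\zeta_P$ in~\eqref{eq:payoff}.

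For $\alpha\in(0,1)$ and $R>0$, the \emph{power form} $\mu^R$ and the \emph{logit form} $\nu^R$ are given by
\[
\mu^R_A(x,y)=\frac{\alpha x^R}{\alpha x^R+(1-\alpha)y^R},\qquad
\nu^R_A(x,y)=\frac{\alpha e^{Rx}}{\alpha e^{Rx}+(1-\alpha)e^{Ry}},
\]
with $\mu^R_A(0,0)=\alpha$.

\section{Preliminaries}\label{sec:prelim}

We recall the Lotto marginals of \citet{kr}. For $\gamma>0$, set
\begin{equation}\label{eq:lambda}
\lambda_A(\gamma)=\frac1{2X_B}\sum_i\frac{\min\{v_i^A,\gamma v_i^B\}^2}{v_i^A},\qquad
\lambda_B(\gamma)=\frac1{2X_A}\sum_i\frac{\min\{v_i^A/\gamma,v_i^B\}^2}{v_i^B}.
\end{equation}
Let $\mathcal S_n$ be the set of positive solutions of $\gamma=\lambda_A(\gamma)/\lambda_B(\gamma)$. This is Equation~(3.1) of \citet{vls}, with the two cases of each summand merged into a minimum. For $\gamma^*\in\mathcal S_n$, write $\lambda_P^*=\lambda_P(\gamma^*)$ and
\[
s_i=\frac{v_i^A}{\lambda_A^*},\qquad t_i=\frac{v_i^B}{\lambda_B^*},\qquad m_i=\min\{s_i,t_i\}.
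\]
Let $a_1,\dots,a_n,b_1,\dots,b_n$ be independent random variables, where $a_i$ and $b_i$ take values in $[0,m_i]$ and have the distribution functions
\begin{equation}\label{eq:F}
F_i^A(x)=\min\Big\{1,\,1-\frac{m_i-x}{t_i}\Big\},\qquad
F_i^B(x)=\min\Big\{1,\,1-\frac{m_i-x}{s_i}\Big\}\qquad(x\ge0).
\end{equation}
Each is uniform on $[0,m_i]$ apart from a possible atom at $0$. These are the variables $A_i^*$ and $B_i^*$ of \citet[Definition~3.2]{vls}. The following facts are known, and we verify them in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:prelim}
The set $\mathcal S_n$ is non-empty. For every $\gamma^*\in\mathcal S_n$,
\[
\E a_i=\frac{m_i^2}{2t_i},\qquad \E b_i=\frac{m_i^2}{2s_i},\qquad
\sum_i\E a_i=X_A,\qquad\sum_i\E b_i=X_B,\qquad m_i\le 2X_B.
\]
\end{lemma}

\section{Approximate Equilibria of the Generalized Colonel Blotto Game}\label{sec:gcb}

\subsection{The Independently Uniform Strategies}

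\begin{definition}[\citealp{vls}]
Fix $\gamma^*\in\mathcal S_n$. The strategies $\IU_A$ and $\IU_B$ are the laws of the random vectors $\hat{\boldsymbol a}$ and $\hat{\boldsymbol b}$ given by
\[
\hat a_i=\frac{X_A\,a_i}{\sum_j a_j},\qquad \hat b_i=\frac{X_B\,b_i}{\sum_j b_j}.
\]
A player whose draws are all zero allocates zero everywhere.
\end{definition}

Both vectors always respect the budgets. We call $(\IU_A,\IU_B)$ the IU profile.

\subsection{The Approximation Error}

\begin{theorem}\label{thm:main}
Consider a GCB game satisfying \eqref{A0}, with any $n$, any budgets and any $\alpha\in[0,1]$. For every $\gamma^*\in\mathcal S_n$ and all pure strategies $\bx^A,\bx^B$,
\begin{align}
\Pi_A(\bx^A,\IU_B)-\Pi_A(\IU_A,\IU_B)&\le(4+2\kappa)\max_i w_i^A\le\frac{6\kappa^2}{n}\,W_A,\label{eq:mainA}\\
\Pi_B(\IU_A,\bx^B)-\Pi_B(\IU_A,\IU_B)&\le(4+2\kappa)\max_i w_i^B\le\frac{6\kappa^2}{n}\,W_B.\label{eq:mainB}
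\end{align}
\end{theorem}

This contains both parts of the main theorem of \citet[Theorem~4.3]{vls}.
\begin{itemize}
\item[(i)] Their first part bounds the gains by $\eps W_A$ and $\eps W_B$ for some $\eps=\tilde O(n^{-1/2})$, uniformly in $\gamma^*$. We may take $\eps=6\kappa^2/n$.
\item[(ii)] Their second part gives the same bounds for any $\eps\in(0,1]$ once $n\ge C^*\eps^{-2}\max\{1,\ln(1/\eps)\}$. We may take $C^*=6\kappa^2$, and in fact $n\ge6\kappa^2/\eps$ suffices.
\end{itemize}
The theorem also shows that, for fixed $\underline w$ and $\overline w$, the \emph{absolute} error stays bounded as $n$ grows.

The only property of rescaling that the proof uses, besides feasibility, is the following. Put
\begin{equation}\label{eq:eta}
\eta_i^A=\frac{2\E a_i}{X_A},\qquad \eta_i^B=\frac{2\E b_i}{X_B},
\qquad\text{so that}\qquad\sum_i\eta_i^A=\sum_i\eta_i^B=2.
\end{equation}

\begin{lemma}\label{lem:rescale}
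For all $i\in[n]$ and $x\ge0$,
\[
\Prob(\hat a_i\le x)\le F_i^A(x)+\eta_i^A,\qquad \Prob(\hat b_i\le x)\le F_i^B(x)+\eta_i^B.
\]
\end{lemma}

Applied to B's allocations, the lemma bounds what A can gain by deviating. Applied to A's allocations, it bounds from below what A earns by not deviating, in terms of the means $\E\hat b_i$. It remains to rule out that rescaling moves much of B's expected spending onto the battlefields where it hurts A most. The lemma does this too: no mean can fall by much, and the sum of the means cannot rise. The details are in Appendices~\ref{app:lemma} and~\ref{app:main}.

The next example, treated in Appendix~\ref{app:rest}, shows that the order $1/n$ is optimal for these strategies.

\begin{proposition}\label{prop:tight}
Let $n$ be a multiple of $3$, let all values equal $1$, and let $X_A=X_B=n/2$ and $\alpha=1/2$. Then A has a deviation from the IU profile that gains at least $1/4-o(1)$ as $n\to\infty$, while $W_A=n$.
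\end{proposition}

\subsection{The Constant-sum Game}

With common values the factor $\kappa$ disappears, and no bounds on the values are needed.

\begin{corollary}\label{cor:const}
In a constant-sum game with positive values $w_1,\dots,w_n$, the IU profile is a $(4\max_i w_i)$-equilibrium. Moreover, the worst-case payoff of any strategy of player $P$ exceeds that of $\IU_P$ by at most $4\max_i w_i$.
\end{corollary}

\section{Approximate Equilibria of the Generalized Lottery Blotto Game}\label{sec:glb}

\subsection{General Contest Success Functions}

We measure the distance between $\zeta$ and $\beta$ as in \citet[Definition~5.1]{vls}. For $\eps>0$, let $\Delta_{\gamma^*}(\zeta,\eps)$ be the set of $\delta\in[0,1]$ such that, for all $i\in[n]$ and $x,y\in[0,2X_B]$,
\[
\Prob\big(|\zeta_A(a_i,y)-\beta_A(a_i,y)|\ge\eps\big)\le\delta,\qquad
\Prob\big(|\zeta_B(x,b_i)-\beta_B(x,b_i)|\ge\eps\big)\le\delta.
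\]
This agrees with their definition because $a_i,b_i\in[0,2X_B]$ by Lemma~\ref{lem:prelim}.

\begin{theorem}\label{thm:glb}
Consider a GLB game satisfying \eqref{A0}. For all $\gamma^*\in\mathcal S_n$, $\eps>0$ and $\delta\in\Delta_{\gamma^*}(\zeta,\eps)$, a deviation from the IU profile gains player $P$ at most
\[
\Big(2\delta+2\eps+\frac{6\kappa^2}{n}\Big)W_P.
\]
\end{theorem}

Whenever $\eps\ge6\kappa^2/n$, the bound is at most $(2\delta+3\eps)W_P$. This implies both parts of Theorem~5.3 of \citet{vls}, where the bound is $(8\delta+13\eps)W_P$ and $n$ must be at least of order $\eps^{-2}\max\{1,\ln(1/\eps)\}$. The proof is in Appendix~\ref{app:glb}.

\subsection{Ratio-form Contest Success Functions}

\begin{theorem}\label{thm:ratio}
Assume \eqref{A0}, let $\alpha\in(0,1)$, and put $\theta=\max\{\frac{\alpha}{1-\alpha},\frac{1-\alpha}{\alpha}\}$. Let $\eps>0$ and $n\ge12\kappa^2/\eps$. For every $\gamma^*\in\mathcal S_n$, the IU profile is an $\eps W$-equilibrium of the GLB game
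\begin{itemize}
\item[(i)] with the power form $\mu^R$, if $R\ge1+4\theta/\eps$;
\item[(ii)] with the logit form $\nu^R$, if $R\ge2\theta\kappa n/(X_A\eps)$.
\end{itemize}
\end{theorem}

Theorem~5.7 of \citet{vls} asks for $R$ of order $(n/\eps)\ln(1/\eps)$ in both cases. For the power form, $R$ need not grow with $n$ at all. The proof is also in Appendix~\ref{app:glb}.

\section{Conclusion}\label{sec:concl}

The guarantee of \citet{vls} for the IU strategies follows from one inequality on distribution functions together with the budget constraint. For values within a fixed factor $\kappa$ of each other, this gives a relative error $O(1/n)$ in the GCB game, uniformly in the budgets. That order is optimal for these strategies. We have not tried to optimize the dependence on $\kappa$.

\appendix

\section{Proof of Lemma~\ref{lem:prelim}}\label{app:prelim}

The function $\lambda_A(\gamma)/(\gamma\lambda_B(\gamma))$ is continuous. It is a positive multiple of $\gamma$ for all small $\gamma$, and again for all large $\gamma$. It therefore takes the value $1$, so $\mathcal S_n\ne\emptyset$.

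Integrating $1-F_i^A$ and $1-F_i^B$ over $[0,m_i]$ gives the two means. Since $\gamma^*=\lambda_A^*/\lambda_B^*$, the minima in~\eqref{eq:lambda} equal $\lambda_A^*m_i$ and $\lambda_B^*m_i$. So~\eqref{eq:lambda} reads $X_B=\sum_i m_i^2/(2s_i)$ and $X_A=\sum_i m_i^2/(2t_i)$. Finally, one of $\E a_i$ and $\E b_i$ equals $m_i/2$, and both are at most $X_B$. \qed

\section{Proofs of the Results in Section~\ref{sec:gcb}}

The arguments in this appendix do not use $X_A\le X_B$ and are symmetric in the two players. We give them for A.

\subsection{Proof of Lemma~\ref{lem:rescale}}\label{app:lemma}

If $x\ge m_i$, then $F_i^A(x)=1$ and there is nothing to prove. Let $x<m_i$. If $\hat a_i\le x$, then $X_Aa_i\le x\sum_j a_j$, also when all draws are zero. As $a_i\le m_i$, this implies
\[
a_i\le Z:=\frac{x}{X_A}\Big(m_i+\sum_{j\ne i}a_j\Big).
\]
The variable $Z$ is non-negative and independent of $a_i$, and $\E Z\le x(m_i+X_A)/X_A\le x+m_i^2/X_A$. Hence, by~\eqref{eq:F},
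\[
\Prob(\hat a_i\le x)\le\E F_i^A(Z)\le1-\frac{m_i-\E Z}{t_i}\le F_i^A(x)+\frac{m_i^2}{t_iX_A}=F_i^A(x)+\eta_i^A.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $U=\Pi_A/(\lambda_A^*W_A)$ be A's payoff in the units in which battlefield $i$ is worth $s_i$. Put $\bar s=\max_i s_i$ and $r_i=s_i/t_i$. The Lotto payoff of A can be written in two ways:
\begin{equation}\label{eq:V}
V:=\sum_i(s_i-m_i+\E a_i)=\sum_i r_i(m_i-\E b_i).
\end{equation}
Indeed, by Lemma~\ref{lem:prelim} the $i$th terms differ by $(s_i-m_i)(t_i-m_i)/t_i=0$.

A player wins nothing on a battlefield where the opponent spends strictly more. So Lemma~\ref{lem:rescale} and~\eqref{eq:F} give, for all $x,y\ge0$ and any $\alpha$,
\begin{equation}\label{eq:affine}
\E\beta_A(x,\hat b_i)\le1-\frac{m_i-x}{s_i}+\eta_i^B,\qquad
\E\beta_B(\hat a_i,y)\le1-\frac{m_i-y}{t_i}+\eta_i^A.
\end{equation}

\paragraph{Step 1: the payoff of a deviation.}
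Let $\bx$ be a pure strategy of A, so that $\sum_i x_i\le X_A=\sum_i\E a_i$. By the first inequality in~\eqref{eq:affine} and by~\eqref{eq:eta},
\begin{equation}\label{eq:step1}
U(\bx,\IU_B)\le\sum_i\big(s_i-m_i+x_i+s_i\eta_i^B\big)\le V+2\bar s.
\end{equation}

\paragraph{Step 2: the payoff of $\IU_A$.}
Let $\by$ be a pure strategy of B. Since $\beta_A=1-\beta_B$, the second inequality in~\eqref{eq:affine} gives
\begin{equation}\label{eq:step2}
U(\IU_A,\by)\ge\sum_i\big(r_i(m_i-y_i)-s_i\eta_i^A\big)\ge V-2\bar s-\sum_i r_i(y_i-\E b_i).
\end{equation}
Averaging over $\by=\hat{\boldsymbol b}$, we get $U(\IU_A,\IU_B)\ge V-2\bar s-D$, where $D=\sum_i r_i(\E\hat b_i-\E b_i)$.

\paragraph{Step 3: the bound $D\le2\kappa\bar s$.}
By Lemma~\ref{lem:rescale},
\[
\E\hat b_i\ge\int_0^{m_i}\Prob(\hat b_i>y)\,dy\ge\int_0^{m_i}\big(1-F_i^B(y)-\eta_i^B\big)\,dy=\E b_i-m_i\eta_i^B.
\]
So the numbers $d_i=\E\hat b_i-\E b_i+m_i\eta_i^B$ are non-negative. The budget constraint gives $\sum_i\E\hat b_i\le X_B=\sum_i\E b_i$, and therefore $\sum_i d_i\le\sum_i m_i\eta_i^B\le2\max_j t_j$. Since $t_j/t_i=w_j^B/w_i^B\le\kappa$,
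\[
D\le\sum_i r_id_i\le2\max_{i,j}\frac{s_it_j}{t_i}\le2\kappa\bar s.
\]

\paragraph{Conclusion.}
The three steps give $U(\bx,\IU_B)-U(\IU_A,\IU_B)\le(4+2\kappa)\bar s$. Multiplying by $\lambda_A^*W_A$ turns $\bar s$ into $\max_i w_i^A$, which proves the first inequality in~\eqref{eq:mainA}. The second follows from $\kappa\ge1$ and $\max_i w_i^A\le\kappa W_A/n$. \qed

\subsection{Proofs of Proposition~\ref{prop:tight} and Corollary~\ref{cor:const}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Here $\mathcal S_n=\{1\}$ and $s_i=t_i=m_i=1$, so all draws are uniform on $[0,1]$. By symmetry, $\Pi_A(\IU_A,\IU_B)=n/2$. Let A instead put $3/4$ on each of $2n/3$ battlefields. She wins such a battlefield $i$ when $\hat b_i<3/4$, that is, when
\[
b_i<Y:=\frac{3}{2n-3}\sum_{j\ne i}b_j.
\]
As $Y\le2$, this has probability $\E\min\{1,Y\}\ge\E Y-\Prob(Y>1)$. We have $\E Y=\frac34+\frac{3}{8n-12}$.

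The inequality of \citet{hoeffding} states that a sum of $k$ independent variables in $[0,1]$ exceeds its mean by more than $u\ge0$ with probability at most $e^{-2u^2/k}$. With $k=n-1$ and $u=(n-3)/6$, it shows that $\Prob(Y>1)$ is exponentially small in $n$. The deviation therefore earns at least $n/2+1/4-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Steps 1 and 2 do not use \eqref{A0}. With common values, $r_i$ does not depend on $i$, so the last sum in~\eqref{eq:step2} is non-positive by B's budget constraint. Hence
\[
U(\bx,\IU_B)\le V+2\bar s\qquad\text{and}\qquad U(\IU_A,\by)\ge V-2\bar s
\]
for all pure strategies $\bx,\by$, and so also for mixed ones. Both claims follow on multiplying by $\lambda_A^*W_A$.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:glb}}\label{app:glb}

\begin{lemma}\label{lem:rho}
Consider a GLB game satisfying \eqref{A0}, and fix $\gamma^*\in\mathcal S_n$. Suppose that $\rho\ge0$ satisfies, for all $i\in[n]$ and $x,y\in[0,X_B]$,
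\begin{equation}\label{eq:rho}
\E\zeta_A(x,b_i)\le F_i^B(x)+\rho,\qquad \E\zeta_B(a_i,y)\le F_i^A(y)+\rho.
\end{equation}
Then a deviation from the IU profile gains player $P$ at most $(2\rho+6\kappa^2/n)W_P$.
\end{lemma}

\begin{proof}
Let $g\colon[0,\infty)\to[0,1]$ be non-increasing. Each non-empty level set $I_u=\{g>u\}$ is an interval containing $0$. By Lemma~\ref{lem:rescale}, with a limit from the left if $I_u$ is open on the right, $\Prob(\hat b_i\in I_u)\le\Prob(b_i\in I_u)+\eta_i^B$. Integrating over $u\in[0,1]$ gives
\[
\E g(\hat b_i)\le\E g(b_i)+\eta_i^B.
\]
Apply this with $g=\zeta_A(x,\cdot)$, and apply the analogous inequality for $\hat a_i$ with $g=\zeta_B(\cdot,y)$. By~\eqref{eq:rho}, both inequalities in~\eqref{eq:affine} then hold for $x,y\in[0,X_B]$, with $\zeta$ in place of $\beta$ and with $\rho$ added on the right.

Now repeat Appendix~\ref{app:main}, using $\zeta_A=1-\zeta_B$. The bounds~\eqref{eq:step1} and~\eqref{eq:step2} each worsen by $\rho\sum_i s_i$, which is $\rho W_A$ in the original units. Step~3 does not involve the payoffs and is unchanged. Player B is treated in the same way.
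\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glb}]
We have $|\zeta_A-\beta_A|=|\zeta_B-\beta_B|\le1$. So the definition of $\Delta_{\gamma^*}(\zeta,\eps)$ gives, for $x\in[0,X_B]$,
\[
\E\zeta_A(x,b_i)\le\E\beta_A(x,b_i)+\delta+\eps\le F_i^B(x)+\delta+\eps,
\]
and likewise with the players exchanged. Apply Lemma~\ref{lem:rho} with $\rho=\delta+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
By Lemma~\ref{lem:rho}, it suffices to verify~\eqref{eq:rho} with $\rho=\eps/4$. The first inequality in~\eqref{eq:rho} is trivial for $x\ge m_i$, so let $x<m_i$. On $(0,\infty)$ the law of $b_i$ has a density bounded by $1/s_i$, so
\[
\E\zeta_A(x,b_i)-F_i^B(x)\le\frac1{s_i}\int_x^\infty\zeta_A(x,y)\,dy.
\]

(i) For $y>x$ we have $\mu_A^R(x,y)\le\theta(x/y)^R$. Since $x<s_i$, the right-hand side is at most $\theta/(R-1)\le\eps/4$.

(ii) We have $\nu_A^R(x,y)\le\theta e^{-R(y-x)}$, so the right-hand side is at most $\theta/(Rs_i)$. By Lemma~\ref{lem:prelim} and \eqref{A0},
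\[
2X_A\le2X_B=\sum_j\frac{m_j^2}{s_j}\le\sum_j s_j\le\kappa ns_i.
\]
Hence $\theta/(Rs_i)\le\theta\kappa n/(2X_AR)\le\eps/4$.

The second inequality in~\eqref{eq:rho} follows in the same way with $t_i$ in place of $s_i$, using $2X_A=\sum_j m_j^2/t_j\le\kappa nt_i$ in case (ii).
\end{proof}

\end{document}
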